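# BAYESIAN NONPARAMETRIC INFERENCE FOR SHOCK MODELS OVER LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poisson shocks with independent, identically distributed, nonnegative damages are observed up to time $T$, and the prior is gamma-Dirichlet. We extend the posterior limit theorem of Lo (1979) to the survival probabilities of the cumulative damage model, simultaneously for all thresholds and all times up to a horizon $t$. The horizon is at least the mean time between shocks and may grow with $T$. The Gaussian approximation holds in probability, uniformly over all damage distributions, if and only if $t=o(T)$. It holds almost surely if $t=o(T/\log T)$. No moment, continuity or domain of attraction condition is needed. We also characterize the nondecreasing weights for which the limit theorem holds on the whole time axis for every damage distribution.

## 1. INTRODUCTION AND SUMMARY

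Suppose that shocks reach a device at the times of a Poisson process $N$ with intensity $\lambda$, and inflict independent damages $X_1,X_2,\dots$ with distribution $F$ on $[0,\infty)$. The damages are independent of $N$. A device with threshold $y$ is still working at time $s$ with probability
$$\bar H(s,y)=P\{X_1+\dots+X_{N(s)}\le y\}.$$
This is the cumulative damage model of Esary, Marshall and Proschan (1973).

Lo (1979) showed that independent gamma and Dirichlet priors for $\lambda$ and $F$ are conjugate when shocks and damages are observed on $[0,T]$. His Theorem 3.1 gives a Gaussian limit for the posterior of $(\lambda,F)$ when the true damage distribution is continuous on $[0,1]$. He computed the Bayes estimate of $\bar H$, but gave no limit theorem for it.

The long-term behavior of the device cannot be read off from his theorem. An error of size $T^{-1/2}$ in $(\lambda,F)$ gives only the bound $sT^{-1/2}$ for the error in $\bar H(s,\cdot)$, which is useless beyond $s=\sqrt T$. We prove the following, for a fixed prior and a fixed true intensity $\lambda_0$.

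1. Let $t\ge1/\lambda_0$ and $t=o(T)$. On $[0,t]\times[0,\infty)$, the posterior of $\bar H$, centered at the Bayes estimate and multiplied by $\sqrt{T/t}$, is asymptotically Gaussian in the supremum norm, jointly with Lo's variables. The sampling error of the Bayes estimate has the same Gaussian approximation. Both statements are uniform over all damage distributions. If $t/T$ does not tend to zero, both fail for every damage distribution not concentrated at zero (Theorem 3.1).

2. Let $w$ be nondecreasing, with $w(s)=s$ for $s\le1$. The posterior limit theorem holds in the norm $\sup_{s>0,y\ge0}|\cdot|/w(s)$ for every damage distribution if and only if $\sum_k\exp\{-c2^{-k}w(2^k)^2\}<\infty$ for all $c>0$ (Theorem 3.2). Lo's theorem is a marginal of this almost sure statement.

3. If $t=o(T)$ and at least one positive damage is expected by time $t$, then credible bands for $\bar H$ on $[0,t]\times[0,\infty)$ have asymptotically exact coverage and width of order $\sqrt{t/T}$ (Corollary 4.1).

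The main difficulty is that a device simulated from the posterior receives the same observed damage repeatedly once $t\gg\sqrt T$. We show that for $t/T\le 1/16$ these repetitions cause a bias of at most $C(t/T)\log(T/t)$, with an absolute constant $C$.

## 2. THE PRIOR AND POSTERIOR DISTRIBUTIONS

Let $\lambda$ be gamma with shape $\gamma>0$ and rate $\theta>0$. Independently, let $F$ be Dirichlet with a parameter $\alpha$ of mass $a\in(0,\infty)$. Write $N=N(T)$, and let sums over $i$ run from $1$ to $N$. By Lo (1979, Theorem 2.1), the posterior variables $\lambda_T,F_T$ are independent, gamma with parameters $(\gamma+N,\theta+T)$ and Dirichlet with parameter $\alpha+\sum\delta_{X_i}$. Their means are denoted by $\hat\lambda_T,\hat F_T$. The true values are $\lambda_0>0$ and $F_0$, and $\nu=\lambda_0F_0$.

The letters $C,c$ denote positive absolute constants unless stated otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|$ for the supremum norm of a path. Outer expectations are understood where needed.

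For a finite measure $m$ on $[0,\infty)$, let $e(m)$ be the compound Poisson law with Lévy measure $m$. Let $\mathbf P_m$ be the law of the corresponding path $(S_s)_{0\le s\le1}$. For $s\ge0$ put
$$H_m(s,y)=e(sm)(-\infty,y],\qquad \psi^m_{s,y}(x)=s\,e(sm)(y-x,y].$$
The function $\psi^m_{s,y}$ is nondecreasing, with values in $[0,s]$. The posterior survival probability is $\bar H_T=H_{\lambda_TF_T}$. Its posterior mean $\hat H_T$ is the Bayes estimate.

Let $|m-m'|_*=\sup_{y\ge0}|(m-m')(y,\infty)|$, and let $\Lambda$ be the larger of the two total masses. Put $L=m-m[0,\infty)\delta_0$ and define $L'$ likewise. Differentiating along the segment from $m'$ to $m$ gives $e(sm)-e(sm')=s(L-L')*R$, where $R$ is a probability measure with $R\{0\}\ge e^{-s\Lambda}$. Hence, for $y\ge0$,
$$|H_m-H_{m'}|(s,y)\le s|m-m'|_*,\tag{2.1}$$
$$|s^{-1}(H_m-H_{m'})(s,y)+(m-m')(y,\infty)|\le2s\Lambda|m-m'|_*.\tag{2.2}$$

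We use the following result of Last and Penrose (2011). Let $\Phi$ be a square integrable function of a Poisson process $\Pi$ with $\sigma$-finite intensity $\kappa$. Let $D_z\Phi=\Phi(\Pi+\delta_z)-\Phi(\Pi)$, and define the kernels $f_n=ED_{z_1}\cdots D_{z_n}\Phi$. Then
$$\operatorname{Var}\Phi=\sum_{n\ge1}\frac1{n!}\int f_n^2\,d\kappa^n,\tag{2.3}$$
and the variance of $\Phi-\int f_1\,d(\Pi-\kappa)$ is the same sum over $n\ge2$.

Let $P_1,P_2$ be probability measures at Kolmogorov distance $\delta$. Keeping only the first term of (2.3), for a bounded function of the sum of the points, gives
$$\int\{e(m)(y-x,y]\}^2m(dx)\le\tfrac14,\qquad \int\{[e(m)*(P_1-P_2)](y-x,y]\}^2m(dx)\le\delta^2.\tag{2.4}$$

Now let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and put
$$\nu_T=T^{-1}\sum\delta_{X_i},\qquad \nu_T^*=T^{-1}\sum\xi_i\delta_{X_i}.$$

**Proposition 2.1:**

Given the data, $(\lambda_T,F_T)$ can be constructed so that the total variation norm $D_T$ of $\lambda_TF_T-\nu_T^*$ satisfies $ED_T\le C_0(1+N/T)/T$. The constant $C_0$ depends only on $a,\gamma,\theta$.

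**Proof:**

Take, independently of each other and of the $\xi_i$, a standard gamma variable $\Gamma$ of shape $\gamma$, a beta $(a,N)$ variable $V$, and a Dirichlet process $F'$ with parameter $\alpha$. Set
$$\lambda_T=\frac{\Gamma+\sum\xi_i}{\theta+T},\qquad F_T=VF'+(1-V)\frac{\sum\xi_i\delta_{X_i}}{\sum\xi_i},\tag{2.5}$$
with $V=1$ and $F_T=F'$ if $N=0$. The normalized weights are independent of their sum, so this pair has the posterior law. Moreover
$$D_T\le2\lambda_TV+\Gamma/T+\theta T^{-2}\textstyle\sum\xi_i,$$
and $E\lambda_TV\le\max(a,\gamma)/T$. ||

Fix a horizon $t>0$ and make it the unit of time:
$$\varepsilon=t/T,\qquad\mu=t\nu,\qquad\hat\mu=t\nu_T,\qquad M=t\nu_T^*.$$
We study $M$ under two distributions.

*Case (A):* The data are fixed, and $m=\hat\mu$.

*Case (B):* The data have their true distribution, and $m=\mu$.

In both cases $M$ is distributed as $\varepsilon\sum_{(x,u)\in\Pi}u\delta_x$, where $\Pi$ is Poisson with intensity $\varepsilon^{-1}m(dx)\kappa(du)$. Here $\kappa(du)=u^{-1}e^{-u}du$ in Case (A), and $\kappa(du)=e^{-u}du$ in Case (B). Therefore
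$$EM=m,\qquad\operatorname{Var}\int f\,dM\le2\varepsilon\int f^2dm.\tag{2.6}$$
Let $Q=E\mathbf P_M$.

**Proposition 2.2:**

Let $\varepsilon\le1/16$. In both cases, for $0\le s\le1$ and $y\ge0$,
$$\Big\|H_M(s,y)-H_m(s,y)+\int\psi^m_{s,y}\,d(M-m)\Big\|_2\le C\varepsilon\log(1/\varepsilon).$$
In particular, $|EH_M-H_m|(s,y)$ has the same bound.

**Proof:**

Assume $s>0$. Put $b=s\varepsilon$, $p_k(u)=e^{-bu}(bu)^k/k!$ and $\pi_k=\int p_k\,d\kappa$ for $k\ge1$. Then $\pi_k=b^k/\{k(1+b)^k\}$ in Case (A), and $\pi_k=b^k/(1+b)^{k+1}$ in Case (B). In both cases
$$(b/2)^k\le\pi_k\le b^k,\qquad\sum_k k\pi_k=b,\qquad\int p_k^2\,d\kappa\le\binom{2k}kb^{2k}\le(2b)^{2k}.\tag{2.7}$$
Let $m_k$ be the image of $sm$ under $x\mapsto kx$, and let $c_k=\pi_k/b$. A point $(x,u)$ of $\Pi$ contributes $kx$ to $S_s$ with probability $p_k(u)$. By the marking theorem, the law of $S_s$ under $Q$ is
$$Q_s=e\Big(\sum_{k\ge1}c_km_k\Big),\qquad\text{where } c_1\ge\tfrac12,\quad c_k\le b^{k-1},\quad\sum_k kc_k=1.\tag{2.8}$$

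*Step 1: expansion about $Q_s$.* Put
$$\varphi_n(z_1,\dots,z_n)=[(\delta_{z_1}-\delta_0)*\dots*(\delta_{z_n}-\delta_0)*Q_s](-\infty,y].$$
Regard $1\{S_s\le y\}$ as a function of the Poisson process of pairs $(x,k)$, which has intensity $\varepsilon^{-1}m\otimes\pi$. Its kernels are $\varphi_n(k_1x_1,\dots,k_nx_n)$, and its variance is at most $1/4$.

Adding $(x,u)$ to $\Pi$ convolves $e(sM)$ with $\delta_0+\sum_{k\ge1}p_k(u)(\delta_{kx}-\delta_0)$. The kernels of $H_M(s,y)$ are therefore obtained from those above by applying, in each variable $k_j$, the operator
$$\mathcal A:\ell^2(\pi)\to L^2(\kappa),\qquad \mathcal Ah(u)=\sum_{k\ge1}p_k(u)h(k).$$
By (2.7), its squared Hilbert–Schmidt norm is at most $\sum_{k\ge1}(8b)^k\le16b\le1$. Thus, for $H_M(s,y)$, the terms of (2.3) with $n\ge2$ sum to at most $(16b)^2/4$.

Since $|p_1(u)-bu|\le b^2u^2$, the operator $h\mapsto\mathcal Ah(u)-bu\,h(1)$ has squared norm at most $48b^3+\sum_{k\ge2}(8b)^k\le Cb^2$. So the first kernel can be replaced by $bu\varphi_1(x)$ with an $L^2$ error of at most $Cb$. With $\psi^Q(x)=sQ_s(y-x,y]$, we obtain
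$$\Big\|H_M(s,y)-Q_s(-\infty,y]+\int\psi^Q\,d(M-m)\Big\|_2\le Cb.\tag{2.9}$$

*Step 2: removal of repeated damages.* Write $Q_s=e(m_1/4)*Q'$, as (2.8) permits. We claim that $Q'$ and $e(3m_1/4)$ are at Kolmogorov distance at most $Cb\log(1/b)$.

Let $v_k=\sum_{l\ge k}c_l\le2b^{k-1}$, and put
$$L_k=\sum_{l<k}c_lm_l+v_km_k+\Big\{\sum_{l>k}(l-k)c_l-\frac14\Big\}m_1.$$
Then $L_1=3m_1/4$, and $e(L_k)\to Q'$ in total variation. For $k\ge2$, we pass from $L_k$ to $L_{k-1}$ by replacing $v_km_k$ with $v_k(m_{k-1}+m_1)$. Also $L_k-v_km_k\ge m_1/4$.

Take independent Poisson processes $\Pi_0,\Pi_1,\Pi_2$ with intensities $v_km_1$, $m_1/8$ and $m_1/8$. Let $\sigma_0,\sigma_1,\sigma_2$ be the sums of their points. Put
$$V=\sigma_0+\sigma_2,\qquad U=\sigma_0+\sigma_1\ \text{ if }k=2,\qquad U=(k-1)\sigma_0\ \text{ if }k\ge3.$$
Let $V'$ be an independent copy of $V$. Then $e(L_k)$ and $e(L_{k-1})$ are the laws of $U+V$ and $U+V'$, each convolved with the same probability measure.

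A function $\Phi$ of $\Pi_0+\Pi_2$ has the same kernels as $E(\Phi\mid\Pi_0)$. Hence (2.3) gives $\operatorname{Var}E(\Phi\mid\Pi_0)\le8v_k\operatorname{Var}\Phi$, and likewise with $\Pi_1$ in place of $\Pi_2$. Since $U$ and $V$ are independent given $\Pi_0$, their maximal correlation is at most
$$\rho_2=16b\quad\text{if }k=2,\qquad\rho_k=4b^{(k-1)/2}\quad\text{if }k\ge3.$$
By Proposition 1 of the Appendix, the Kolmogorov distance between $e(L_k)$ and $e(L_{k-1})$ is at most $C\rho_k\{1+\log(1/\rho_k)\}$. Summing over $k\ge2$ proves the claim.

It follows that $|Q_s(-\infty,y]-H_m(s,y)|\le Cb\log(1/b)$. By (2.4), applied with the measure $m_1/4$, the $L^2(m)$ norm of $\psi^Q-\psi^m_{s,y}$ has the same bound. Now use (2.6) and (2.9). ||

Let $\mathbf R=\mathbf P_M$ in Case (A), and $\mathbf R=E(\mathbf P_M\mid\text{data})$ in Case (B). In both cases $E\mathbf R=Q$.

**Proposition 2.3:**

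Let $\varepsilon\le1/16$. For every event $A$ concerning $(S_s)_{s\le1}$ and every $p\ge2$,
$$\|\mathbf R(A)-Q(A)\|_p\le C\{\sqrt{p\varepsilon Q(A)}+p\varepsilon\}.$$

**Proof:**

Consider Case (A). Two families of independent Poisson processes on $[0,1]$, with rates $\varepsilon\xi_i$ and $\varepsilon\xi_i'$, have squared Hellinger distance at most $\varepsilon\sum(\sqrt{\xi_i}-\sqrt{\xi_i'})^2$. Write $\xi_i=|g_i|^2/2$, with $g_i$ standard normal in the plane. Then $h=\sqrt{\mathbf P_M(A)}$ is a $\sqrt{\varepsilon/2}$-Lipschitz function of $(g_i)$. Gaussian concentration gives $\|h-Eh\|_{2p}\le C\sqrt{p\varepsilon}$. The result follows from
$$h^2-(Eh)^2=2Eh\,(h-Eh)+(h-Eh)^2,\qquad 0\le Q(A)-(Eh)^2\le C\varepsilon.$$

In Case (B) we adapt the averaging device of Hoeffding (1963). Under $\mathbf R$, the path is $\sum K_i(s)X_i$, where the $K_i$ are independent copies of a mixed Poisson process. Each is nonzero on $[0,1]$ with probability $q\le\varepsilon$.

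Let $n=\lfloor1/\varepsilon\rfloor$. Independently give each observation one of the labels $1,\dots,n$, each with probability $q$, or else no label. Give each labelled observation a copy of $K_1$ conditioned to be nonzero. The observations with label $l$ then generate a path $S^{(l)}$ whose conditional law given the data is $\mathbf R$. Unconditionally these paths are independent, because the data form a Poisson process. Thus
$$\mathbf R(A)=E\Big[n^{-1}\sum_{l\le n}1\{S^{(l)}\in A\}\Bigm|\text{data}\Big],$$
and the inequalities of Jensen and Bernstein complete the proof. ||

## 3. LIMITING DISTRIBUTION

The limit theorem for $F_T$ has been developed in several directions. Lo (1983, 1987) studied weak convergence and strong approximation. James (2008) treated Donsker classes. Ray and van der Vaart (2021) obtained convergence of Laplace transforms and explicit coupling inequalities. For a fixed horizon, such results can be transferred to compound distributions by the delta method, as Pitts (1994) did for the empirical estimator. Lauer and Zähle (2017) considered risk measures of growing convolution powers under moment conditions.

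A growing horizon is also related to resampling $k$ out of $n$ observations with replacement. For general statistics, ties require additional conditions once $k$ is not $o(\sqrt n)$; see Bickel, Götze and van Zwet (1997). For sums, Arcones and Giné (1989) obtained consistency with $k=o(n)$ under attraction assumptions. Götze and Račkauskas (2001) studied the random error of such resampling through orthogonal expansions. We know of no earlier Gaussian approximation, Bayesian or otherwise, for the survival probabilities that covers all damage distributions and the whole range $t=o(T)$.

Let $B$ be the centered Gaussian process on $L^2(\nu)$ with $EB(f)B(g)=\int fg\,d\nu$. Define
$$Y=B(1),\qquad W_0(y)=\lambda_0^{-1/2}B\big(1_{[0,y]}-F_0(y)\big),\qquad G(s,y)=-B(\psi^\nu_{s,y}).$$
The pair $(Y,W_0)$ is Lo's limit. The corresponding posterior quantities are
$$Y_T=\sqrt T(\lambda_T-\hat\lambda_T),\qquad X_T=\sqrt N(F_T-\hat F_T),\qquad Z_T=\sqrt T(\bar H_T-\hat H_T).$$
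On $\Theta=[0,1]\times[0,\infty)$ put
$$Z_{T,t}(s,y)=t^{-1/2}Z_T(ts,y),\qquad G_t(s,y)=t^{-1/2}G(ts,y).$$
The covariance of $G_t$ is $\int\psi^\mu_z\psi^\mu_{z'}\,d\mu$ for $z,z'\in\Theta$. Finally, let $Z^A$ and $Z^B$ denote the process $\varepsilon^{-1/2}(\mathbf R-Q)\{S_s\le y\}$ in Cases (A) and (B).

**Proposition 3.1:**

Let $Z$ be $Z^A$, $Z^B$ or $G_t$.

(i) $P\{\|Z\|>x\}\le Ce^{-cx^2}$ for all $x>0$ and $\varepsilon>0$.

(ii) For each $\delta>0$ there are numbers $k(\delta)$ and $\varepsilon(\delta)>0$ with the following property. If $\varepsilon\le\varepsilon(\delta)$, then $\Theta$ has a partition into at most $k(\delta)$ cells such that the largest oscillation of $Z$ on a cell has mean at most $\delta$.

The constants do not depend on $\nu$ or $t$, nor on the data in Case (A).

**Proof:**

We chain with brackets, in the manner of Ossiander (1987). Consider first $Z^A$ and $Z^B$. They are bounded by $\varepsilon^{-1/2}$, so we may assume $\varepsilon\le1/16$. Write $Z(A)=\varepsilon^{-1/2}(\mathbf R-Q)(A)$. Proposition 2.3 and the inequality $\min(p\sqrt\varepsilon,\varepsilon^{-1/2})\le\sqrt p$ give
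$$\|Z(A)\|_p\le C\min\{\sqrt{pQ(A)}+p\sqrt\varepsilon,\ \sqrt p\}.\tag{3.1}$$

Restrict $s$ to $[1/2,1]$. Proposition 2 of the Appendix gives, for each $j$, a partition into at most $C2^{4j}$ cells with brackets of $Q$-probability at most $2^{-j}$. Choose a point in each cell, and let $z_j$ be the point chosen in the level $j$ cell of $z$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$.

There are at most $C2^{8j}$ pairs $(z_{j-1},z_j)$, and the two events of a pair differ by a set of probability at most $3\cdot2^{-j}$. Applying (3.1) with exponent $j$, we get
$$\big\|\sup_z|Z(z_j)-Z(z_{j-1})|\big\|_j\le Cj2^{-j/2},\qquad2\le j\le J.$$
If $(A^-,A^+)$ is the level $J$ bracket of $z$, positivity of $\mathbf R$ and $Q$ gives
$$|Z(z)-Z(z_J)|\le|Z(A^+\setminus A^-)|+2\sqrt\varepsilon.\tag{3.2}$$
The maximum of the right side has $L^J$ norm at most $CJ2^{-J/2}$. Hence, for integers $2\le p\le J$,
$$\big\|\sup_z|Z(z)-Z(z_p)|\big\|_p\le Cp2^{-p/2}.\tag{3.3}$$
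By (3.1), the maximum of $|Z|$ over the level $p$ points has $L^p$ norm at most $C\sqrt p$. So $\sup_z|Z(z)|$ has $L^p$ norm at most $C\sqrt p$. For $p>J$ the same bound follows directly from (3.1) and (3.2).

For $G_t$, apply (2.3) to the Poisson process of jump times and sizes on $[0,1]\times[0,\infty)$. Averaging the first kernel over the time variable shows that
$$\int(\psi^\mu_{s,y}-\psi^\mu_{s',y'})^2d\mu\le\mathbf P_\mu\big(\{S_s\le y\}\,\triangle\,\{S_{s'}\le y'\}\big).$$
The same chaining therefore applies with $Q=\mathbf P_\mu$ and $J=\infty$. It also provides a version of $G_t$ that is uniformly continuous in its $L^2$ semimetric, and we use that version.

Finally, the range $2^{-k-1}\le s\le2^{-k}$ is the range just treated, with $t$ replaced by $2^{-k}t$ and the process multiplied by $2^{-k/2}$. Summing over $k$ gives $\big\|\|Z\|\big\|_p\le C\sqrt p$, which is (i). For (ii), use one cell for $s\le2^{-k_0}$ with $k_0$ large, and apply (3.3) with a large fixed $p$ in the remaining $k_0$ ranges. ||

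The data enter the argument through two statistics,
$$\Delta(T,t)=\sup_{s\le t,\,y\ge0}|H_{\nu_T}-H_\nu|(s,y),\qquad\eta(T,t)=\sup_I\frac{|\nu_T(I)-\nu(I)|}{t^{-1}+\nu(I)},$$
where $I$ runs over the half-lines $(x,\infty)$ and $[x,\infty)$, $x\ge0$. Both are nondecreasing in $t$. If $f$ is nondecreasing with values in $[0,1]$, integration over its level sets gives
$$\Big|\int f\,d(\hat\mu-\mu)\Big|\le\eta\Big(1+\int f\,d\mu\Big).\tag{3.4}$$

**Proposition 3.2:**

(i) For $0<\delta\le1$ and $\varepsilon$ below a bound depending only on $\delta$, we have $P\{\Delta>\delta\}+P\{\eta>\delta\}\le Ce^{-c\delta^2/\varepsilon}$.

(ii) For all data and all $z\in\Theta$, we have $\int(\psi^{\hat\mu}_z-\psi^\mu_z)^2d\hat\mu\le C(\Delta^2+\eta)$.

**Proof:**

Proposition 2.2 in Case (A) gives $\Delta\le C\varepsilon\log(1/\varepsilon)+\sqrt\varepsilon\|Z^B\|$. The bound for $\Delta$ follows from Proposition 3.1.

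The numbers of damages in the half-lines $I$ are jointly distributed as a standard Poisson process $N_0$ at the times $\mu(I)/\varepsilon$. The two processes $\exp\{\pm\delta(N_0(u)-u)-\delta^2u\}$ are supermartingales. Their maximal inequalities give $P\{\eta>\delta\}\le2e^{-\delta^2/\varepsilon}$.

For (ii), let $z=(s,y)$ and $\psi^\circ=\psi_z^{(\hat\mu+\mu)/2}$. The laws $e(s\hat\mu/2)$ and $e(s\mu/2)$ are at Kolmogorov distance at most $\Delta$. So (2.4) gives
$$\int(\psi_z^{\hat\mu}-\psi^\circ)^2d\hat\mu\le2\Delta^2,\qquad\int(\psi^\circ-\psi_z^\mu)^2d\mu\le2\Delta^2.$$
Expand the second square. The three products are nondecreasing, take values in $[0,1]$, and have $\mu$-integrals at most $1$ by (2.4). By (3.4), replacing $d\mu$ with $d\hat\mu$ changes the second integral by at most $8\eta$. The triangle inequality finishes the proof. ||

Let $d$ be the bounded Lipschitz distance for the supremum norm: the largest difference between the expectations of a function that is bounded by one and has Lipschitz constant one. Define
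$$d_T=d\big\{\mathcal L(Y_T,X_T,Z_{T,t}\mid\text{data}),\ \mathcal L(Y,W_0,G_t)\big\},$$
$$d_T'=d\big\{\mathcal L\big(\sqrt{T/t}\,(\hat H_T-H_\nu)(t\,\cdot,\cdot)\big),\ \mathcal L(G_t)\big\}.$$

**Theorem 3.1:**

Fix $\lambda_0$ and the prior. Let $t=t(T)\ge1/\lambda_0$, and let $T\to\infty$.

(i) If $t/T\to0$, then $\sup_{F_0}Ed_T\to0$ and $\sup_{F_0}d'_T\to0$. The suprema are over all distributions on $[0,\infty)$.

(ii) If $t\log T/T\to0$, then $d_T\to0$ almost surely, for every $F_0$.

(iii) If $F_0(0)<1$ and $t/T$ is bounded away from zero along a sequence, then $d_T$ and $d_T'$ are eventually bounded away from zero along that sequence, whatever the data.

**Proof:**

*Step 1.* We show that $d_T\to0$ along every sequence of choices of $F_0$, $T$, $t\ge1/\lambda_0$ and data for which $\varepsilon$, $\Delta$ and $\eta$ tend to zero. Probabilities in this step are conditional on the data.

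Since $\lambda_0t\ge1$, the convergence $\eta\to0$ implies that $N/T\to\lambda_0$, and that the empirical distribution function differs from $F_0$ by $o(1)$ uniformly. Put
$$\ell(f)=\varepsilon^{-1/2}\int f\,d(M-\hat\mu)=\sqrt\varepsilon\sum(\xi_i-1)f(X_i).$$
From (2.5), uniformly in $y$,
$$Y_T=t^{-1/2}\ell(1)+o_P(1),\qquad X_T(y)=(\lambda_0t)^{-1/2}\ell\big(1_{[0,y]}-F_0(y)\big)+o_P(1).$$
Arrange the damages in increasing order. Donsker's theorem for the partial sums of $\xi_i-1$ shows that, for each $\delta>0$, there is a partition of $[0,\infty)$ into a bounded number of cells on which the oscillation of $X_T$ eventually exceeds $\delta$ with probability less than $\delta$. The same holds for $W_0$.

By (2.1) and Proposition 2.1,
$$E\|Z_{T,t}-Z^A\|\le2C_0\sqrt\varepsilon\,(1+N/T)\to0.$$
Take the common refinement of the partitions for $Z^A$ and $G_t$ in Proposition 3.1, and do the same for $X_T$ and $W_0$. It then suffices to compare the two laws at a bounded number of index points. These points may vary along the sequence.

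At each such point $z$, Propositions 2.2 and 3.2(ii) give
$$\|Z^A(z)+\ell(\psi^\mu_z)\|_2\le C\{\sqrt\varepsilon\log(1/\varepsilon)+\Delta+\sqrt\eta\}\to0.$$
Up to negligible terms, all the coordinates are therefore bounded linear combinations of a bounded number of variables $\ell(f)$. Each $f$ is either some $\psi^\mu_z$ or $(\lambda_0t)^{-1/2}1_I$ for a half-line $I$. In particular, $f$ is nondecreasing, $0\le f\le1$, and $\int f^2d\mu\le1$.

By (3.4), the covariances $\int ff'\,d\hat\mu$ of these variables are within $2\eta$ of the required covariances $\int ff'\,d\mu$. The third absolute moments of the summands of $\ell(f)$ add up to at most $C\sqrt\varepsilon\int f^2d\hat\mu$, which tends to zero. Lyapunov's theorem, applied along subsequences on which the covariances and coefficients converge, proves that $d_T\to0$.

*Step 2: proof of (i).* The assertion about $d_T$ follows from Step 1 and Proposition 3.2(i).

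By (2.1) and Proposition 2.1, and by the bias bound of Proposition 2.2 in Case (B), the process in $d'_T$ differs from $Z^B$ by a term whose mean supremum is $O\{\sqrt\varepsilon\log(1/\varepsilon)\}$, uniformly in $F_0$. Taking conditional expectations given the data in Proposition 2.2 yields
$$\Big\|Z^B(z)+\varepsilon^{-1/2}\int\psi_z^\mu\,d(\hat\mu-\mu)\Big\|_2\le C\sqrt\varepsilon\log(1/\varepsilon).$$
The normalized Poisson integrals here have exactly the covariance of $G_t$. Their joint cumulants of each order above two are $O(\sqrt\varepsilon)$. The reduction to finitely many points used in Step 1 now gives $\sup_{F_0}d_T'\to0$.

*Step 3: proof of (ii).* For integers $n$, let $\tau_n=\sup_{n\le T<n+1}t(T)$, so that $\tau_n=o(n/\log n)$. By Proposition 3.2(i) and the Borel–Cantelli lemma, $\Delta(n,\tau_n)$ and $\eta(n,\tau_n)$ tend to zero almost surely.

For $n\le T<n+1$, the total variation norm of $\nu_T-\nu_n$ is at most
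$$\{N(n+1)-N(n)\}/n+N(n)/n^2=O(\log n/n)\quad\text{almost surely}.$$
By (2.1) and the definition of $\eta$, replacing $\nu_n$ with $\nu_T$ changes either statistic by $O(\tau_n\log n/n)=o(1)$. Monotonicity in $t$ and Step 1 give (ii).

*Step 4: proof of (iii).* Along the sequence, both normalized survival processes are bounded by $\sqrt{T/t}\le K$ for some constant $K$. Eventually $\mu(0,\infty)\ge1$. By Proposition 3 of the Appendix, some coordinate of $G_t$ then has standard deviation at least $1/20$. The function $\min\{1,(\|\cdot\|-K)_+\}$ vanishes on both survival processes, while its mean at $G_t$ is bounded away from zero. ||

We do not know whether the logarithm in (ii) can be reduced. The next theorem treats all times at once.

**Theorem 3.2:**

Fix $\lambda_0$ and the prior. Let $w$ be a nondecreasing function on $(0,\infty)$ with $w(s)=s$ for $s\le1$. The following are equivalent.

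(a) For every distribution $F_0$ on $[0,\infty)$, almost surely, the posterior law of $(Y_T,X_T,Z_T/w)$ converges weakly to a tight limit. The norm for the last component is the supremum over all $s>0$ and $y\ge0$.

(b) $\sum_{k\ge1}\exp\{-c\,2^{-k}w(2^k)^2\}<\infty$ for every $c>0$.

When they hold, the limit is $(Y,W_0,G/w)$.

For example, (b) holds if $w(s)/\sqrt{s\log\log s}\to\infty$, and fails if this ratio is bounded for large $s$.

**Proof:**

Theorem 3.1(ii), with $t$ fixed, gives almost sure convergence on every range $s_0\le s\le2^K$. In particular it identifies the finite dimensional limits.

Assume (b). By the finite approximation criterion for asymptotic tightness (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6), it remains to control small and large $s$. Condition on a data path with $N/T\to\lambda_0$, and put $Z_T^*=\sqrt T(H_{\nu_T^*}-EH_{\nu_T^*})$. By (2.1),
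$$|Z_T-Z_T^*|(s,y)\le\sqrt T\{\min(1,sD_T)+E\min(1,sD_T)\}.\tag{3.5}$$

*Large $s$.* The right side of (3.5) is at most $\sqrt s\{\sqrt{TD_T}+E\sqrt{TD_T}\}$. The expression in braces has bounded mean, and (b) implies $\sqrt s/w(s)\to0$. Also, Proposition 3.1(i) with $t=2^{k+1}$ gives, for every $T$,
$$P\Big\{\sup_{s\ge2^K,\,y\ge0}\frac{|Z^*_T(s,y)|}{w(s)}>\delta\Big\}\le C\sum_{k\ge K}\exp\{-c\delta^22^{-k}w(2^k)^2\}.$$
So the range $s\ge2^K$ is negligible when $K$ is large.

*Small $s$.* After division by $s$, the right side of (3.5) is at most $\sqrt T(D_T+ED_T)=o_P(1)$. Let $U_T(y)=\sqrt T(\nu_T^*-\nu_T)(y,\infty)$. This process is asymptotically tight, as in Step 1 above, and $E\|U_T\|^2\le4N/T$ by Doob's inequality. Apply (2.2) to $\nu_T^*$ and $\nu_T$, and subtract expectations. For large $T$ we get
$$E\sup_{s\le s_0,\,y\ge0}|s^{-1}Z_T^*(s,y)+U_T(y)|\le C_1s_0,$$
where $C_1$ depends only on $\lambda_0$. This proves (a).

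Now assume (a). Let $F_0$ give mass $2^{-j}$ to $x_j$, $j\ge1$, where $x_1=1$ and the later atoms are chosen recursively. Put $s_j=2^j$ and $y_j=x_{j+1}/2$. Choose $x_{j+1}>2x_j$ so large that the damages of size at most $x_j$ received by time $s_j$ have a sum exceeding $y_j-x_j$ with probability at most $4^{-j}$.

No larger damage occurs by time $s_j$ with probability $e^{-\lambda_0}$. Hence, on the support of $F_0$,
$$\big|\psi^\nu_{s_j,y_j}-e^{-\lambda_0}2^j1_{(x_j,\infty)}\big|\le2^{-j}.$$
Therefore, almost surely,
$$G(s_j,y_j)-2G(s_{j-1},y_{j-1})=e^{-\lambda_0}\sqrt{\lambda_0}\,2^{j/2}g_j+o(1),$$
where the $g_j=\lambda_0^{-1/2}2^{j/2}B(1_{\{x_j\}})$ are independent standard normal variables.

Put $a_j=2^{-j/2}w(2^j)$. Since $G/w$ is tight and $w$ is nondecreasing, $(g_j/a_j)_{j\ge2}$ is a tight Gaussian element of $\ell^\infty$. Such an element has an index set that is totally bounded in the $L^2$ semimetric, and has uniformly continuous paths (van der Vaart and Wellner, 1996, Example 1.5.10). The first property forces $a_j\to\infty$. The second then forces $g_j/a_j\to0$ almost surely. By the second Borel–Cantelli lemma, $\sum_jP\{|g_j|>ca_j\}<\infty$ for every $c>0$. This is equivalent to (b). ||

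## 4. APPLICATIONS

Fix $0<\beta<1$. Let $q_T$ be the posterior $\beta$-quantile of
$$\sup_{s\le t,\,y\ge0}|\bar H_T(s,y)-\hat H_T(s,y)|.$$
The band $\hat H_T\pm q_T$ requires no knowledge of the tail of $F_0$.

**Corollary 4.1:**

Fix $\lambda_0$ and the prior, and let $t/T\to0$. Uniformly over all $F_0$ with $\lambda_0t\{1-F_0(0)\}\ge1$,
$$P\{|H_\nu(s,y)-\hat H_T(s,y)|\le q_T\text{ for all }s\le t,\ y\ge0\}\to\beta.$$
With probability tending to one, $q_T\sqrt{T/t}$ lies between two positive constants depending only on $\beta$.

**Proof:**

Let $\Psi(x)=P\{\|G_t\|\le x\}$. We first show that these functions are equicontinuous. Proposition 3 of the Appendix gives $\Psi(x)\le16x$.

Take the partition of Proposition 3.1(ii) with $\delta=x/4$; for $G_t$ it needs no restriction on $\varepsilon$. The largest oscillation is at most $x/2$ with probability at least $1/2$. By Šidák (1967), a symmetric slab and an intersection of symmetric slabs are nonnegatively correlated under a centered Gaussian law. Apply this to the conditions $|G_t(z)|\le x/2$, for one $z$ in each cell. Since all variances are at most $1/4$, we obtain a positive lower bound for $\Psi(x)$ that depends only on $x$.

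Gaussian measures are log-concave, so $\log\Psi$ is concave. Its slope on $[x,\infty)$ is therefore at most $(2/x)\log\{1/\Psi(x/2)\}$. Together with $\Psi(x)\le16x$, this proves equicontinuity.

By Theorem 3.1(i), the posterior and sampling distribution functions of the normalized supremum are now uniformly close to $\Psi$, the former in probability. For small $\delta>0$, $q_T\sqrt{T/t}$ thus lies between the $(\beta-\delta)$- and $(\beta+\delta)$-quantiles of $\Psi$ with probability tending to one. These quantiles are nonrandom, so the coverage is within $\delta+o(1)$ of $\beta$. They are bounded below because $\Psi(x)\le16x$, and above by Proposition 3.1(i). ||

### 4.1 The Case of Random Threshold

Suppose that the threshold is independent of the shocks and has distribution $K$. The survival probability is then $\int H_\nu(s,y)K(dy)$, and its Bayes estimate is $\int\hat H_T(s,y)K(dy)$.

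The supremum of the estimation error over all $K$ equals the supremum over point masses. Hence, under the assumptions of Corollary 4.1, the bands
$$\int\hat H_T(s,y)K(dy)\pm q_T,\qquad0\le s\le t,$$
have limiting coverage $\beta$ simultaneously for all threshold distributions $K$.

## APPENDIX

**Proposition 1:**

Let $0<\rho\le1$. Suppose that $|\operatorname{Cov}\{f(U),g(V)\}|\le\rho\|f(U)\|_2\|g(V)\|_2$ for all bounded measurable $f,g$. Let $V'$ be a copy of $V$ independent of $U$. Then
$$\sup_y|P\{U+V\le y\}-P\{U+V'\le y\}|\le C\rho\{1+\log(1/\rho)\}.$$

**Proof:**

We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. By independent randomization at the atoms, write $U=F_U^{-1}(\omega)$ with $\omega$ uniform on $(0,1)$. The hypothesis remains true with $\omega$ in place of $U$, because $E\{f(\omega)\mid U,V\}$ is a function of $U$. The event $U+V\le y$ is the event $\omega\le z(V)$, where $z(v)=F_U(y-v)$.

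Let $z^-$ and $z^+$ be $z$ rounded down and up to multiples of $2^{-J}$, and fix either sign. The interval $(0,z^\pm(v)]$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-j}$, $0\le j\le J$. Let $B_I$ be the set of $v$ for which the interval $I$ is used.

For intervals of a given length, the sets $B_I$ are disjoint. The Cauchy–Schwarz inequality gives
$$\sum_{|I|=2^{-j}}|\operatorname{Cov}\{1_I(\omega),1_{B_I}(V)\}|\le\rho\sum_{|I|=2^{-j}}\sqrt{|I|\,P\{V\in B_I\}}\le\rho.$$
Thus $P\{\omega\le z^\pm(V)\}$ is within $(J+1)\rho$ of $Ez^\pm(V)$. This in turn is within $2^{-J}$ of $Ez(V)=P\{U+V'\le y\}$. Since $z^-\le z\le z^+$, the choice $J=\lceil\log_2(1/\rho)\rceil$ proves the result. ||

**Proposition 2:**

Let $Q$ be as in Case (A) or (B) with $\varepsilon\le1/16$, or let $Q=\mathbf P_m$. For each $j\ge1$, the set $[1/2,1]\times[0,\infty)$ has a partition into at most $C2^{4j}$ cells with the following property. For each cell there are events $A^-\subset A^+$ such that $Q(A^+\setminus A^-)\le2^{-j}$ and $A^-\subset\{S_s\le y\}\subset A^+$ for all $(s,y)$ in the cell.

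**Proof:**

We separate large and small jumps, and use the concentration inequality for infinitely divisible laws (Le Cam, 1965; Esseen, 1968):
$$\sup_z e(m)[z,z+r]\le C\Big\{\int\min(1,x^2/r^2)\,m(dx)\Big\}^{-1/2},\qquad r>0.\tag{A.1}$$
Let $0<\delta<1$. If $m(0,\infty)\le\delta^{-2}$, put $r=0$. Otherwise choose $r>0$ so that the integral in (A.1) equals $\delta^{-2}$. Let $v=\int_{[0,r]}x\,m(dx)$.

Divide $[1/2,1]$ into at most $C\delta^{-3}$ intervals of length $h\le\delta^3$. For one of them, with left end $s_0$, let
$$\mathcal E=\Big\{\sup_{s_0\le s\le s_0+h}|S_s-S_{s_0}-v(s-s_0)|>r\Big\}.$$
If $r=0$, then $Q(\mathcal E)\le h\,m(0,\infty)\le\delta$. Suppose $r>0$. Given $M$, apply Doob's inequality to the compensated sum of the jumps of size at most $r$, and use (2.6) for its random drift. (When $Q=\mathbf P_m$, take $M=m$.) This gives
$$Q(\mathcal E)\le h\,m(r,\infty)+Chr^{-2}\int_{[0,r]}x^2\,m(dx)\le C\delta.$$
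By (2.8), the law of $S_{s_0}$ has $e(m/4)$ as a convolution factor. So when $r>0$, (A.1) shows that this law gives mass at most $C\delta$ to every interval of length $r$.

Divide the line into at most $C/\delta$ intervals $I$, each of which is a single point or satisfies $Q\{S_{s_0}\in I\}\le\delta$. A cell consists of the pairs $(s,y)$ with $s$ in the chosen time interval and $y-v(s-s_0)\in I$. Put
$$A^-=\mathcal E^c\cap\{S_{s_0}+r\le z\text{ for all }z\in I\},\qquad A^+=\mathcal E\cup\{S_{s_0}-r\le z\text{ for some }z\in I\}.$$
These events bracket every event of the cell.

If $r>0$, then on $(A^+\setminus A^-)\cap\mathcal E^c$ the variable $S_{s_0}$ is within $r$ of $I$, which has probability at most $C\delta$. If $r=0$, this event is empty when $I$ is a point, and is contained in $\{S_{s_0}\in I\}$ otherwise. Thus $Q(A^+\setminus A^-)\le C\delta$, and there are at most $C\delta^{-4}$ cells. Take $\delta$ to be a small multiple of $2^{-j}$. ||

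**Proposition 3:**

If $\mu(0,\infty)\ge1$, then $\int(\psi^\mu_{1,y})^2d\mu\ge1/400$ for some $y\ge0$.

**Proof:**

Choose $r>0$ so that $f(x)=\min(1,x/r)$ satisfies $\int f^2d\mu=1/2$, and put $v=\int_{[0,r]}x\,\mu(dx)$. Under $\mathbf P_\mu$, there is no jump larger than $r$ with probability at least $e^{-1/2}$. Independently, by Chebyshev's inequality, the sum of the other jumps is within $r$ of $v$ with probability at least $1/2$. So $\mathbf P_\mu\{|S_1-v|\le r\}\ge1/4$, and
$$\int_{v-r}^{v+2r}\psi^\mu_{1,y}(x)\,dy\ge\tfrac14\min(x,r)=\tfrac r4f(x).$$
Multiply by $f(x)$ and integrate with respect to $\mu$. For some $y$, necessarily nonnegative, we get $\int\psi^\mu_{1,y}f\,d\mu\ge1/24$. By the Cauchy–Schwarz inequality, $\int(\psi^\mu_{1,y})^2d\mu\ge2/576>1/400$. ||
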